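\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\Op}{O_{\mathrm P}}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The Limit Distribution of Empirical Global Quantiles in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global metric quantile of \citet{Liu} is estimated by one observation, the one with a prescribed rank in an estimated center-outward ordering. We determine its limit distribution without any VC, entropy or Donsker condition. The selected observation converges in law to a random point of the population contour, and its quantile level has root-$n$ fluctuations that are a scale mixture of normal distributions. The result holds at every regular level for positive continuous densities on spheres and, under a mild decay condition, on Euclidean spaces of dimension at least two. It holds at every level for Gaussian measures on infinite-dimensional Hilbert spaces. An explicit density on the sphere shows that the mixture need not be normal, which corrects the asymptotic normality stated in that paper. A studentized version of the level is asymptotically standard normal.
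\end{abstract}

\noindent{\it Keywords:} Metric space, Global metric quantile, Bahadur representation, Normal scale mixture, Concomitant

\section{Introduction}

Directions, covariance matrices and curves are now common forms of data, and often the only structure available on them is a distance. Center-outward orderings of such objects have been built from metric halfspaces \citep{Dai}, lenses \citep{Geenens} and distance profiles \citep{Dubey}. Starting from the metric distribution function of \citet{Wang}, \citet{Liu} defined a score $J$ whose level sets are the global metric quantiles. The $\tau$th empirical global quantile $Q_n$ is the observation with the $\lceil n\tau\rceil$th smallest estimated score. Their main asymptotic result, Proposition~8, assumes that balls form a VC class. It states that the population level of $Q_n$ differs from $\tau$ by an asymptotically normal term of order $n^{-1/2}$.

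The estimation error of the score varies along a contour, so the law of this term depends on which observation is selected. If the scores were known, the selected observation would be a concomitant of an order statistic \citep{David}, and its law would follow by conditioning. With estimated scores, about $\sqrt n$ observations compete for the rank. Changing any one observation moves the scores by order $1/n$, which is also the spacing between them. Limit theorems for the empirical distribution of estimated scores \citep{Barbe,vdVW,Delmas} describe the value of the score at a given rank, but not the observation that attains it.

The closest recent work is by Lyu and Zhou, who call $1-J$ the reference depth. \citet{LZa} give a dimension-free error bound, with a logarithmic factor, for a calibrated version of it. \citet{LZb} use its influence function to obtain, under VC or Donsker conditions, simultaneous confidence intervals for the depths and ranks of all observations. They also construct a confidence set for the most central observation. These are different questions from the law of the observation with a given intermediate rank, and we have not found that law in the literature.

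This paper derives it. We show that the position of $Q_n$ on the contour is asymptotically independent of the empirical process, and that $Q_n$ and its rescaled level converge jointly to $(V,\sigma(V)Z)$. Here $V$ follows the conditional distribution on the contour, $Z$ is an independent standard normal variable, and $\sigma$ is explicit. This gives the root-$n$ rate, with no logarithmic loss, in spaces where the complexity assumptions of \citet{Liu} fail. It also shows that their normal limit is false in general, even on the two-dimensional sphere. The main step is to exchange the roles of the selected observation and a second observation close to the contour. It is in the spirit of switching and exchangeable-pair arguments.

Section~\ref{sec:prelim} gives the definitions and assumptions, and Section~\ref{sec:main} states the asymptotic results. Section~\ref{sec:ex} verifies the assumptions in several spaces and presents the non-normal example. Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

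\section{Preliminaries}\label{sec:prelim}

\subsection{Global metric quantile and its empirical version}

Let $(\M,d)$ be a separable metric space, and let $X,X',X_1,\dots,X_n$ be i.i.d.\ with Borel law $\mu$. Write $\bX=(X_1,\dots,X_n)$ and $\G_ng=n^{-1/2}\sum_i\{g(X_i)-\E g(X)\}$. With $h(u;x,z):=I\{d(x,z)\le d(x,u)\}$, the population and empirical scores are
$$J(u):=\E h(u;X,X'),\qquad J_n(u):=n^{-2}\sum_{i,j=1}^n h(u;X_i,X_j).$$
Up to centering, the influence function of $J_n(u)$ and its estimate are
$$\psi_u(x):=\E\{h(u;x,X)+h(u;X,x)\},\qquad \hat\psi_u(x):=n^{-1}\sum_{l=1}^n\{h(u;x,X_l)+h(u;X_l,x)\}.$$

Let $T_i=J(X_i)$, with distribution function $F_J$ and order statistics $T_{(j)}$. Fix $\tau\in(0,1)$, and put $t=\inf\{s:F_J(s)\ge\tau\}$ and $k=\lceil n\tau\rceil$. The $\tau$th global quantile is the contour $\{u:F_J(J(u))=\tau\}$. Its empirical version $Q_n=Q_n(\tau)$ is the observation at which $J_n(X_1),\dots,J_n(X_n)$ takes its $k$th smallest value. Ties are broken uniformly at random.

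\subsection{Assumptions}

The first assumption says that nearly isosceles triangles are rare. Let $\pi_\epsilon(u,x)$ be the probability that some two of the numbers $d(u,x)$, $d(u,X)$, $d(x,X)$ differ by at most $\epsilon$.

\begin{assumption}\label{A1}
There is $\beta\in(0,1]$ such that, for each bounded $B\subset\M$ and some $C<\infty$,
$$\sup_{u\in B}\int\pi_\epsilon(u,x)^2\mu(dx)\le C\epsilon^{2\beta}\quad\text{for all }\epsilon>0.$$
\end{assumption}

The second says that, near the contour, $\mu$ is spread along paths that cross the level sets of $J$. It is an analogue of the requirement that $t$ be a regular value.

\begin{assumption}\label{A2}
There are a closed interval $\I_0$ with $t$ in its interior, a finite measure space $(\Y,\lambda)$, a bounded measurable $w\ge0$ on $\I_0\times\Y$, and a measurable map $\Phi:\I_0\times\Y\to\M$ that has bounded range and is continuous in its first argument, such that:
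\begin{enumerate}
\item[(i)] the restriction of $\mu$ to $\{J\in\I_0\}$ is the image of $w(s,y)\,ds\,\lambda(dy)$ under $\Phi$, and $J(\Phi(s,y))=s$ whenever $w(s,y)>0$;
\item[(ii)] $w(\cdot,y)$ is continuous at $t$ for $\lambda$-almost every $y$, and $f:=\int w(t,y)\lambda(dy)>0$;
\item[(iii)] for some $\alpha\in(0,1]$, $\int\{\mathrm{diam}\,\Phi([s,s'],y)\}^2\lambda(dy)\le C(s'-s)^{2\alpha}$ for all $s<s'$ in $\I_0$.
\end{enumerate}
\end{assumption}

Under Assumption~\ref{A2}, $F_J(t)=\tau$ and $F_J'(t)=f$. Put $v_y=\Phi(t,y)$ and $\tilde\nu(dy)=f^{-1}w(t,y)\lambda(dy)$. The \emph{contour law} $\nu$ is the image of $\tilde\nu$ under $y\mapsto v_y$. It is the weak limit of the law of $X$ given $|J(X)-t|\le\epsilon$ as $\epsilon\to0$, so it does not depend on the choice of paths.

By (i), we may generate the sample together with labels $Y_i$ such that $X_i=\Phi(T_i,Y_i)$ and $(T_i,Y_i)$ has density $w$ on $\{T_i\in\I_0\}$. The other observations receive a fixed label. We write $Y^*$ for the label of $Q_n$.

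\section{Asymptotics of the empirical global metric quantile}\label{sec:main}

\subsection{Uniform consistency}

Proposition~\ref{P1} is a routine concentration bound that needs no assumption. It locates all the empirical quantiles to within order $(\log n/n)^{1/2}$. See Appendix~\ref{app:basic} for the proof.

\begin{proposition}\label{P1}
For every $\mu$ and $\epsilon>0$, with probability at least $1-2ne^{-n\epsilon^2/2}$,
$$\max_i|J_n(X_i)-T_i|\le\epsilon+\frac3n\quad\text{and}\quad\sup_{0<\tau\le1}|J(Q_n(\tau))-T_{(\lceil n\tau\rceil)}|\le2\epsilon+\frac6n.$$
\end{proposition}

\subsection{Limit distribution}

Proposition~\ref{P2} states that the path carrying $Q_n$ behaves like an independent draw from $\tilde\nu$. Taking $H_n$ to be an indicator of $y$ shows in particular that the law of $Y^*$ converges in total variation. The proof is in Appendices~\ref{app:lem} and~\ref{app:switch}.

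\begin{proposition}\label{P2}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\alpha\beta>3/4$. Let $H_n:\Y\times\M^n\to[-1,1]$ be measurable and symmetric in its last $n$ arguments. Suppose that changing one of these $n$ arguments changes $H_n$ by at most $c_n$, where $c_n\to0$. Then
$$\E H_n(Y^*,\bX)-\int\E H_n(y,\bX)\,\tilde\nu(dy)\to0.$$
Moreover, the probability of a tie in the definition of $Q_n$ tends to zero.
\end{proposition}

To state the main result, define
$$\bar\psi:=\int\psi_v\,\nu(dv),\qquad\varphi_u:=I(J\le t)+f(\psi_u-\bar\psi),\qquad\sigma^2(u):=\Var\,\varphi_u(X).$$
Part (i) below is proved in Appendix~\ref{app:bah}, and parts (ii) and (iii) in Appendix~\ref{app:lim}.

\begin{theorem}\label{T}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(i)] $f\sqrt n\,\{J(Q_n)-t\}=-\G_n\varphi_u\big|_{u=Q_n}+\op(1)$.
\item[(ii)] If $\alpha\beta>3/4$, then, in $\M\times\mathbb R$,
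$$\Bigl(Q_n,\ \sqrt n\,\{F_J(J(Q_n))-\tau\}\Bigr)\ \xrightarrow{d}\ (V,\ \sigma(V)Z),$$
where $V\sim\nu$ and $Z\sim\mathcal N(0,1)$ are independent.
\item[(iii)] In that case $\sigma(V)>0$ almost surely, and $\sigma(V)Z$ has variance
$$\tau(1-\tau)+f^2\int\Var\{\psi_v(X)-\bar\psi(X)\}\,\nu(dv).$$
It is normal if and only if $\sigma(V)$ is almost surely constant.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The term $\tau(1-\tau)$ is the variance that would arise if $J$ were known, and the second term is the cost of estimating the ordering. The hypotheses are not nested with those of \citet{Liu}. Their Glivenko--Cantelli and VC conditions are dropped, while Assumptions~\ref{A1} and~\ref{A2} replace their condition that $\mu$ have a positive continuous density.
\end{remark}

\subsection{Studentization}

A normal limit is recovered by estimating the variance at the selected point. Choose $b\to0$ with $b\sqrt n/\log n\to\infty$, and let $\hat\sigma^2$ be the sample variance of
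$$\hat\varphi_j:=I\{J_n(X_j)\le J_n(Q_n)\}+\frac1{2nb}\sum_{i:\,|J_n(X_i)-J_n(Q_n)|\le b}\{\hat\psi_{Q_n}(X_j)-\hat\psi_{X_i}(X_j)\},\quad j\le n.$$
This estimate uses only pairwise distances. See Appendix~\ref{app:stud} for the proof of the next result.

\begin{proposition}\label{P3}
Under the conditions of Theorem~\ref{T}(ii), $\sqrt n\,\{F_J(J(Q_n))-\tau\}/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.
\end{proposition}

Thus $\tau\pm1.96\,\hat\sigma/\sqrt n$ is an asymptotic $95\%$ interval for the probability content of the population quantile region whose contour passes through $Q_n$.

\section{Examples}\label{sec:ex}

The three results of this section are proved in Appendix~\ref{app:ex}.

\subsection{Euclidean spaces and spheres}

On the sphere $\mathcal S^p$ we use the chordal distance. The geodesic distance gives the same $h$, and hence the same quantiles.

\begin{proposition}\label{P4}
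Let $\M$ be $\mathcal S^p$ or $\mathbb R^p$, with $p\ge2$, and let $\mu$ have a positive continuous density $g$. On $\mathbb R^p$, suppose that $g(x)\le C(1+|x|)^{-p-c}$ for some $c>0$. Then $J$ is continuously differentiable and Assumption~\ref{A1} holds for every $\beta<1$. If $\nabla J\ne0$ on $\{J=t\}$, then Assumption~\ref{A2} holds with $\alpha=1$, and $\nu$ has surface density proportional to $g/|\nabla J|$.
\end{proposition}

\subsection{Gaussian measures on Hilbert spaces}

For infinite-dimensional Gaussian data, such as Brownian paths in $L^2[0,1]$, no condition on the level is needed.

\begin{proposition}\label{P5}
Let $\mu$ be a Gaussian measure with full support on an infinite-dimensional separable Hilbert space. For every $\tau\in(0,1)$, Assumptions~\ref{A1} and~\ref{A2} hold for all $\alpha,\beta<1$.
\end{proposition}

Here the sample is almost surely affinely independent. It is therefore shattered by halfspaces, and so by balls. Both complexity conditions of \citet{Liu}, their Assumptions 1 and 2, fail.

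\subsection{A non-normal limit}

Let $P_l$ be the $l$th Legendre polynomial and $\mu_0$ the uniform distribution on $\mathcal S^2$.

\begin{proposition}\label{P6}
Let $\mu$ have density $g(x)=1+\epsilon P_3(x_3)-3\epsilon^2x_3/1540$ with respect to $\mu_0$. For all small $\epsilon>0$ there is $\tau\in(0,1)$ at which Theorem~\ref{T}(ii) applies and $\sigma(V)$ takes two distinct values, each with positive probability.
\end{proposition}

This distribution satisfies all four assumptions of \citet{Liu}: the density is positive and continuous, caps form a VC class, and $J$ is not constant. Their Proposition~8 would give a normal limit for $\sqrt n\{F_J(J(Q_n))-\tau\}$, which Theorem~\ref{T}(iii) rules out.

\section{Conclusion and discussion}\label{sec:disc}

An empirical global metric quantile has two sources of randomness, its position on the contour and the sampling error of the ordering. They are asymptotically independent, and together they produce a normal scale mixture.

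Some cases remain open. We do not treat $\tau\in\{0,1\}$ or critical levels of $J$. Since $\pi_\epsilon(u,x)=1$ when $d(u,x)\le\epsilon$, a density on the real line forces $\beta\le1/2$, so only part (i) of Theorem~\ref{T} can apply there. We do not claim that the threshold $3/4$ is optimal. It would also be useful to verify the assumptions for curved spaces such as positive definite matrices with the affine-invariant metric.

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{P1} and basic bounds}\label{app:basic}

Given $X_i$, the mean of $J_n(X_i)$ is within $3/n$ of $T_i$. Changing another observation changes $J_n(X_i)$ by at most $2/n$. McDiarmid's inequality and a union bound give the first assertion. The second follows because order statistics are $1$-Lipschitz for the maximum norm.\hfill$\square$

From now on Assumptions~\ref{A1} and~\ref{A2} hold, $n$ is large, and $C$ is a constant that may change. We rescale $w$ so that $\lambda$ is a probability measure. Let $B$ be the range of $\Phi$, and put $\gamma=\alpha\beta$, $V_i=v_{Y_i}$ and
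$$\delta=n^{-1/2}\log n,\qquad\I=[t-3\delta,t+3\delta],\qquad\Delta(y)=\operatorname*{ess\,sup}_{s\in\I}|w(s,y)-w(t,y)|.$$
By dominated convergence, $\int\Delta\,d\lambda\to0$. The density of $T_i$ on $\I_0$ is bounded. Assumption~\ref{A1} excludes atoms, so the observations are almost surely distinct.

If $d(u,u')\le r$ and $d(x,x')\le r$, the triangle inequality gives
\begin{equation}\label{e:tri}
|\psi_u(x)-\psi_{u'}(x')|\le2\pi_{3r}(u,x),\qquad\pi_{3r}(u,x)\le\pi_{5r}(u,x').
\end{equation}
For the first bound, note that either indicator in $\psi$ can change only when the two distances it compares differ by at most $3r$. The same observation and Assumption~\ref{A1} give, for $u,u'\in B$,
\begin{equation}\label{e:mod}
\int(\psi_u-\psi_{u'})^2d\mu\le Cd(u,u')^{2\beta},\qquad\E|h(u;X,X')-h(u';X,X')|\le Cd(u,u')^{\beta}.
\end{equation}
In particular, $\sigma$ is continuous, since $B$ may be replaced here by any bounded set.

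Let $\mathcal E$ be the event on which
\begin{gather*}
\max_i|J_n(X_i)-T_i|\le\delta/4,\qquad\max_{|j-k|\le2}|T_{(j)}-t|\le\delta/4,\\
\max_{i\ne j}|\hat\psi_{X_i}(X_j)-\psi_{X_i}(X_j)|\le\delta.
\end{gather*}
By Proposition~\ref{P1}, Hoeffding's inequality and $F_J'(t)>0$, $\Prob(\mathcal E^c)$ is smaller than any power of $1/n$. On $\mathcal E$ we have $|J_n(Q_n)-t|\le\delta/2$ and $J(Q_n)\in\I$. Finally, $\bZ$ denotes $(X_3,\dots,X_n)$.

\subsection{Proof of Theorem~\ref{T}(i)}\label{app:bah}

\emph{Step 1: linearization.} Given $X_i$, the Hoeffding decomposition shows that $\sqrt n\{J_n(X_i)-T_i\}-\G_n\psi_{X_i}$ has second moment $O(1/n)$. Since $\Prob(T_i\in\I)\le C\delta$, Chebyshev's inequality gives
\begin{equation}\label{e:lin}
\max_{i:\,T_i\in\I}\bigl|\sqrt n\{J_n(X_i)-T_i\}-\G_n\psi_{X_i}\bigr|=\op(1).
\end{equation}
Given $(T_i,Y_i)$, the second moment of $\G_n(\psi_{X_i}-\psi_{V_i})$ is at most $C\{d(X_i,V_i)^{2\beta}+1/n\}$, by \eqref{e:mod}. Assumption~\ref{A2}(iii) and Jensen's inequality then give, for each $\eta>0$,
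\begin{equation}\label{e:foot}
\E\,\#\{i:T_i\in\I,\ |\G_n(\psi_{X_i}-\psi_{V_i})|>\eta\}\le C_\eta(n\delta^{1+2\gamma}+\delta).
\end{equation}
This is always $o(\sqrt n)$, and it is $o(1)$ if $\gamma>1/2$.

\emph{Step 2: counting.} Fix $z\in\mathbb R$ and put
$$\zeta_i(z)=I(T_i\in\I)\bigl[I\{\sqrt n(T_i-t)\le z-\G_n\psi_{V_i}\}-I(T_i\le t)\bigr].$$
Let $\Sigma=n^{-1/2}\sum_i\zeta_i(z)$ and $U=f(z-\G_n\bar\psi)$. We claim that $\E(\Sigma-U)^2\to0$.

Let $\G_n'$ be $\G_n$ with its first two summands deleted, and define $\zeta_1',\zeta_2',U'$ using $\G_n'$. Put $g_y=z-\G_n'\psi_{v_y}$, so that $U'=\int g_yw(t,y)\lambda(dy)$. For $i=1,2$, the inequality $\zeta_i\ne\zeta_i'$ requires $T_i\in\I$ and $|T_i-t-n^{-1/2}g_{Y_i}|\le4/n$. Given $\bZ$, this event involves only $(T_i,Y_i)$ and has probability at most $C/n$. Also $|\zeta_i|,|\zeta_i'|\le I(T_i\in\I)$ and $|U-U'|\le Cn^{-1/2}$. Hence, by exchangeability,
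$$\E\Sigma^2=(n-1)\E\zeta_1'\zeta_2'+O(\delta),\qquad\E\Sigma U=\sqrt n\,\E\zeta_1'U'+O(\delta).$$
Integrating over $T_1$ gives
$$\bigl|\sqrt n\,\E(\zeta_1'\mid\bZ)-U'\bigr|\le C\int|g_y|\{\Delta(y)+I(|g_y|>\log n)\}\lambda(dy).$$
The right side tends to zero in $L^2$, because $\sup_y\E g_y^4\le C$. As $\zeta_1'$ and $\zeta_2'$ are i.i.d.\ given $\bZ$, each of $\E\Sigma^2$, $\E\Sigma U$ and $\E U^2$ equals $\E U'^2+o(1)$. This proves the claim.

\emph{Step 3: inversion.} Let $N(z)=\#\{i:J_n(X_i)\le t+z/\sqrt n\}$. On $\mathcal E$, an index with $T_i\notin\I$ is counted exactly when $T_i\le t$. By \eqref{e:lin} and \eqref{e:foot}, $N(z)-\sum_iI(T_i\le t)$ lies between $\sum_i\zeta_i(z-\eta)$ and $\sum_i\zeta_i(z+\eta)$, up to $\op(\sqrt n)$. Since $\eta$ is arbitrary,
$$n^{-1/2}\{N(z)-k\}=f(z-\Xi_n)+\op(1),\qquad\Xi_n:=\G_n\bar\psi-f^{-1}\G_nI(J\le t).$$
Now $\Xi_n$ is tight, and $\sqrt n\{J_n(Q_n)-t\}\le z$ if and only if $N(z)\ge k$. Applying the display on a fine finite grid of values of $z$, as in \citet{Ghosh}, gives $\sqrt n\{J_n(Q_n)-t\}=\Xi_n+\op(1)$. Subtracting \eqref{e:lin} at the selected index proves (i).\hfill$\square$

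\subsection{Three lemmas}\label{app:lem}

In the rest of Appendix A, $\gamma>3/4$. The \emph{rescaled score} of a subsample is $A(u)=n^{-1}\sum h(u;X_i,X_j)$, where both indices run over the subsample. Let $\mathcal K=[n(t-2\delta),n(t+2\delta)]$, and write $|K|$ for the length of an interval $K$.

The first lemma says that along most paths the rescaled score is evenly spread, even at unit scale.

\begin{lemma}\label{L1}
Let $A$ be the rescaled score of $m$ specified observations, $n-4\le m\le n$. There is a function $\varepsilon(y)\ge0$, depending only on these observations, such that $\bar\varepsilon:=\int\varepsilon\,d\lambda$ tends to zero in mean and, for all $y$ and all intervals $K\subset\mathcal K$,
\begin{equation}\label{e:occ}
\Bigl|n\int_\I I\{A(\Phi(s,y))\in K\}w(s,y)\,ds-w(t,y)|K|\Bigr|\le(|K|+1)\varepsilon(y).
\end{equation}
Consequently,
\begin{equation}\label{e:occ2}
\bigl|n\mu\{u:J(u)\in\I,\ A(u)\in K\}-f|K|\bigr|\le(|K|+1)\bar\varepsilon.
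\end{equation}
\end{lemma}

\begin{proof}
Put $A_y(s)=A(\Phi(s,y))-n^{-1}m(m-1)\{J(\Phi(s,y))-s\}$. This equals $A(\Phi(s,y))$ wherever $w>0$. Its mean is $n^{-1}\{m(m-1)s+m\}$ and its variance is $O(n)$.

Fix $\eta\in(0,1/2)$. For $\theta\in[0,1)$, consider the grid points $s_j=t-3\delta+(j+\theta)\eta/n$, $j\ge0$, that lie in $\I$. Count one defect for each increment $A_y(s_{j+1})-A_y(s_j)$ that differs from $\eta$ by more than $\eta^2$. Count one more unless the first value lies below $\mathcal K$ and the last lies above it. Let $D(y,\theta)$ be the number of defects.

Each increment has mean $\eta+O(1/n)$. By the Hoeffding decomposition and \eqref{e:mod}, its variance is at most $C(nd_j^{2\beta}+d_j^\beta)$, where $d_j=d(\Phi(s_j,y),\Phi(s_{j+1},y))$. By Assumption~\ref{A2}(iii), the integral of this bound over $y$ is at most $Cn^{1-2\gamma}$. There are $O(n\delta/\eta)$ increments. Chebyshev's inequality therefore gives, uniformly in $\theta$,
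$$\E\int D(y,\theta)\lambda(dy)\le C_\eta n^{3/2-2\gamma}\log n+C(\log n)^{-2}\to0.$$

Let $N_\theta$ be the number of $j$ with $A_y(s_j)\in K$. If $D=0$, the sequence crosses $K$ in steps between $\eta(1-\eta)$ and $\eta(1+\eta)$, so $|\eta N_\theta-|K||\le2\eta(|K|+1)$. If $D\ge1$, it splits into at most $D+1$ increasing runs with steps at least $\eta/2$, so $\eta N_\theta\le4D(|K|+1)$. Since $\eta\int_0^1N_\theta\,d\theta=n\,\mathrm{Leb}\{s\in\I:A_y(s)\in K\}$, we obtain
$$\bigl|n\,\mathrm{Leb}\{s\in\I:A_y(s)\in K\}-|K|\bigr|\le(|K|+1)e(y),\qquad e(y):=2\eta+4\int_0^1D(y,\theta)\,d\theta.$$
Let $\eta$ tend to zero slowly enough that $\E\int e\,d\lambda\to0$. As $w$ is bounded, \eqref{e:occ} holds with $\varepsilon=C(e+\Delta)$. Integrating over $y$ gives \eqref{e:occ2}.
\end{proof}

Let $S_l=nJ_n(X_l)$, with order statistics $S_{(j)}$. From now on $A$ is the rescaled score of $\bZ$, and $a_l=A(X_l)$ for $l\ge3$. Then $0\le S_l-a_l\le4$. Define
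$$\mathcal L=\{l\ge3:\ a_{(k-1)}-5\le a_l\le a_{(k)}+5\}.$$
Let $\mathcal G_0$ be the event that $T_l\in\I$ and $|a_l-nt|\le n\delta$ for all $l\in\mathcal L$. It depends only on $\bZ$, and it contains $\mathcal E$.

\begin{lemma}\label{L2}
(i) $S_{(k+1)}-S_{(k-1)}=\Op(1)$. (ii) $\#\mathcal L=\Op\{(n\delta)^{1/2}\}$.
\end{lemma}

\begin{proof}
(i) Let $j\in\{k,k+1\}$, and let $K=(S_{(j-1)}+3,S_{(j)}-3)$, which may be empty. Add an independent observation $X_0$ to the sample. This raises the rescaled score $nJ_n$ by an amount in $[0,3]$ at every point. So if $nJ_n(X_0)\in K$, then $X_0$ is the unique observation of rank $j$ in the enlarged sample. By exchangeability this has probability at most $1/(n+1)$.

Apply \eqref{e:occ2} to the full sample. On $\mathcal E\cap\{\bar\varepsilon\le f/2\}$, the conditional probability that $nJ_n(X_0)\in K$ is at least $f(|K|-1)/(2n)$. Hence $\E[|K|;\mathcal E,\bar\varepsilon\le f/2]\le1+2/f$. The event has probability tending to one, so $|K|$ is tight.

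(ii) Let $M$ count the ordered pairs $i\ne l$ in $\{3,\dots,n\}$ with $T_i,T_l\in\I$, $|a_i-nt|\le n\delta$ and $|a_i-a_l|\le5$. Let $A'$ be the rescaled score of $\bZ$ without $X_i$ and $X_l$, so that $0\le A-A'\le4$. For such a pair, $A'(X_l)$ lies in $[A'(X_i)-9,A'(X_i)+9]\subset\mathcal K$. Integrate over $X_l$ by \eqref{e:occ2}, and then over $X_i$. This gives $\E M\le Cn\delta$. The values $a_l$, $l\in\mathcal L$, lie in two intervals of length $5$, so $\#\mathcal L\le2(1+\sqrt M)$ on $\mathcal G_0$.
\end{proof}

The third lemma shows that sliding two observations along their paths hardly changes their effect on the relevant scores. Put $r=\delta^\alpha\log n$ and
$$\Y_n=\{y:\ \mathrm{diam}\,\Phi(\I,y)\le r,\ \Delta(y)\le w(t,y)/2\}.$$
Markov's inequality gives $\tilde\nu(\Y_n)\to1$. For $y_1,y_2\in\Y_n$, let $\Omega(y_1,y_2)$ be the largest of $\pi_{3r}(v_{y_1},v_{y_2})$ and the numbers $\pi_{3r}(X_l,v_{y_i})$, $l\in\mathcal L$, $i=1,2$. For other pairs put $\Omega=1$.

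\begin{lemma}\label{L3}
For all $s_1,s_2\in\I$ and $l\in\mathcal L$, the points $x_i=\Phi(s_i,y_i)$ satisfy
\begin{equation}\label{e:freeze}
|\psi_{X_l}(x_i)-\psi_{X_l}(v_{y_i})|\le2\Omega,\qquad|\psi_{x_1}(x_2)-\psi_{v_{y_1}}(v_{y_2})|\le2\Omega.
\end{equation}
Moreover, $\E\iint\Omega\,d\tilde\nu\,d\tilde\nu\to0$.
\end{lemma}

\begin{proof}
The inequalities follow from \eqref{e:tri} and $0\le\psi\le2$. For $y\in\Y_n$ and almost every $s\in\I$,
$$\pi_{3r}(u,v_y)^2w(t,y)\le2\pi_{5r}(u,\Phi(s,y))^2w(s,y).$$
Averaging over $s$ and using Assumption~\ref{A1} gives
\begin{equation}\label{e:cont}
\sup_{u\in B}\int_{\Y_n}\pi_{3r}(u,v_y)^2\,\tilde\nu(dy)\le Cr^{2\beta}/\delta\to0.
\end{equation}
Thus, on $\mathcal G_0$,
$$\iint\Omega^2\,d\tilde\nu\,d\tilde\nu\le2\tilde\nu(\Y_n^c)+C(1+2\#\mathcal L)\,r^{2\beta}/\delta.$$
By Lemma~\ref{L2}(ii), the last term is $\Op(n^{3/4-\gamma})$ times a power of $\log n$, so it tends to zero in probability. Since $\Omega\le1$, the lemma follows.
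\end{proof}

\subsection{Proof of Proposition~\ref{P2}}\label{app:switch}

Let $\chi_i=I(S_i=S_{(k)})/\#\{j:S_j=S_{(k)}\}$, the probability that $X_i$ is selected given the data. Put $\I'=[t+2\delta,t+3\delta]$ and $p_n=\Prob(T_2\in\I')$, so that $p_n/\delta\to f$. For a bounded random variable $\xi$, define
$$\mathcal T[\xi]=\frac n{p_n}\,\E[\chi_1I(T_2\in\I')\,\xi].$$
In effect, $\mathcal T$ makes $X_1$ the selected observation and places $X_2$ slightly outside the contour. Inserting or deleting $I_{\mathcal E}$ changes such expectations by $o(1)$. On $\mathcal E$, $\chi_1>0$ implies $T_1\in\I$, and $T_2\in\I'$ implies $S_2>S_{(k+1)}$.

\emph{Step 1: the two sides of the assertion.} Let $H$ be symmetric in $\bX$, with $|H|\le1$. By exchangeability,
\begin{align}
\mathcal T[H(Y_1,\bX)]&=\E\sum_i\chi_iH(Y_i,\bX)\frac{\#\{j\ne i:T_j\in\I'\}}{(n-1)p_n}\notag\\
&=\E H(Y^*,\bX)+o(1).\label{e:left}
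\end{align}
The error is uniform in $H$, because $\#\{j:T_j\in\I'\}/(np_n)\to1$ in mean and $np_n\to\infty$. In particular, $\mathcal T[1]\to1$.

Fix $x_0\in\M$ and put $\tilde H(y,\bZ)=H_n(y,(x_0,x_0,\bZ))$. This is within $2c_n$ of $H_n(y,\bX)$. Exchangeability of the indices other than $2$ gives
$$\mathcal T[H_n(Y_2,\bX)]=\frac n{(n-1)p_n}\E[(1-\chi_2)I(T_2\in\I')H_n(Y_2,\bX)].$$
On $\mathcal E\cap\{T_2\in\I'\}$ we have $\chi_2=0$. The law of $Y_2$ given $T_2\in\I'$ tends to $\tilde\nu$ in total variation, and $(T_2,Y_2)$ is independent of $\bZ$. Replacing $H_n$ by $\tilde H$ and back, we find that the last display equals $\int\E H_n(y,\bX)\tilde\nu(dy)+o(1)$. It therefore suffices to prove
\begin{equation}\label{e:goal}
\mathcal T[\tilde H(Y_1,\bZ)]-\mathcal T[\tilde H(Y_2,\bZ)]\to0.
\end{equation}

\emph{Step 2: truncation.} For a constant $G$, let $\mathcal G=\mathcal G_0\cap\{a_{(k)}-a_{(k-1)}\le G\}$, an event depending only on $\bZ$. On $\mathcal E\cap\{\chi_1>0,T_2\in\I'\}$, the $(k-1)$th and $k$th smallest of $(S_l)_{l\ge3}$ are $S_{(k-1)}$ and $S_{(k+1)}$. There, failure of $\mathcal G$ implies $S_{(k+1)}-S_{(k-1)}>G-4$, which is a symmetric event. By \eqref{e:left} and Lemma~\ref{L2}(i),
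\begin{equation}\label{e:trunc}
\lim_{G\to\infty}\limsup_{n\to\infty}\mathcal T[I_{\mathcal G^c}]=0.
\end{equation}

\emph{Step 3: a symmetric gap.} For $l\ge3$, put $b_l=a_l+\psi_{X_l}(v_{y_1})+\psi_{X_l}(v_{y_2})$, and let
$$\Gamma(y_1,y_2)=b_{(k)}-b_{(k-1)},\qquad K=[b_{(k-1)},b_{(k)}]-1-\psi_{v_{y_1}}(v_{y_2}).$$
The interval $K$ depends only on $(y_1,y_2,\bZ)$. Its length $\Gamma$ is symmetric in $y_1$ and $y_2$.

Work on $\mathcal E\cap\{T_1\in\I,T_2\in\I'\}$, with $y_i=Y_i$. Separating the terms that involve the indices $1$ and $2$ gives
\begin{align*}
S_l&=a_l+\hat\psi_{X_l}(X_1)+\hat\psi_{X_l}(X_2)+O(1/n),\qquad l\ge3,\\
S_1&=A(X_1)+1+\hat\psi_{X_1}(X_2)+O(1/n).
\end{align*}
The second line uses $h(X_1;X_j,X_1)=1$ and $h(X_1;X_1,X_j)=0$ for $j\ne1$. By the definition of $\mathcal E$ and \eqref{e:freeze},
$$\max_{l\in\mathcal L}|S_l-b_l|\le4\Omega+3\delta,\qquad|S_1-A(X_1)-1-\psi_{V_1}(V_2)|\le2\Omega+2\delta.$$

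Both $S_l-a_l$ and $b_l-a_l$ lie in $[0,4]$. So the $(k-1)$th and $k$th order statistics of $(S_l)_{l\ge3}$ and of $(b_l)_{l\ge3}$ lie in $[a_{(k-1)},a_{(k)}+4]$. Each index outside $\mathcal L$ stays on a fixed side of that interval. The corresponding order statistics therefore differ by at most $4\Omega+3\delta$. Since $S_2>S_{(k+1)}$, we conclude that
\begin{equation}\label{e:chi}
\chi_1=I\{A(X_1)\in K\}\quad\text{unless $A(X_1)$ is within $\rho$ of an endpoint of $K$},
\end{equation}
where $\rho=6\Omega+5\delta$.

On $\mathcal G$ we have $|K|\le G+4$, and the $\rho$-neighborhood of $K$ lies in $\mathcal K$. Let $\xi=\xi(Y_1,Y_2,\bZ)$ with $|\xi|\le1$. Insert \eqref{e:chi} into $\mathcal T[\xi I_{\mathcal G}]$, delete $I_{\mathcal E}$, and integrate over $T_1\in\I$ and $T_2\in\I'$ with $(y_1,y_2,\bZ)$ fixed. Apply \eqref{e:occ} to $K$ and to the two exceptional intervals, each of length $2\rho$. The integral over $T_1$, multiplied by $n$, is
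$$w(t,y_1)\Gamma+O\{w(t,y_1)\rho+(G+1)\varepsilon(y_1)\}.$$
The integral over $T_2$, divided by $p_n$, is $f^{-1}w(t,y_2)+O\{\Delta(y_2)+|p_n/\delta-f|\}$. By Lemmas~\ref{L1} and~\ref{L3}, all error terms vanish after integration over $y_1,y_2$ and $\bZ$. Thus, for fixed $G$ and uniformly in $\xi$,
\begin{equation}\label{e:sym}
\mathcal T[\xi I_{\mathcal G}]=f\,\E\Bigl[I_{\mathcal G}\iint\xi(y_1,y_2,\bZ)\,\Gamma(y_1,y_2)\,\tilde\nu(dy_1)\tilde\nu(dy_2)\Bigr]+o(1).
\end{equation}

\emph{Step 4: switching.} Because $\Gamma$ is symmetric, the main term of \eqref{e:sym} is the same for $\xi=\tilde H(Y_1,\bZ)$ and $\xi=\tilde H(Y_2,\bZ)$. Together with \eqref{e:trunc}, this proves \eqref{e:goal}.

Finally, $0<\chi_1<1$ can occur only in the exceptional case of \eqref{e:chi}, whose contribution was shown to be $o(1)$. So $\mathcal T[I(\text{tie})I_{\mathcal G}]\to0$. By \eqref{e:trunc} and \eqref{e:left}, the probability of a tie tends to zero.\hfill$\square$

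\subsection{Proof of Theorem~\ref{T}(ii) and (iii)}\label{app:lim}

Let $V^*=v_{Y^*}$. By part (i) and \eqref{e:foot},
$$f\sqrt n\,\{J(Q_n)-t\}=-\G_n\varphi_{V^*}+\op(1).$$
Proposition~\ref{P2} gives $\Prob(Y^*\in\Y_n)\to1$, so $d(Q_n,V^*)\le r$ with probability tending to one.

Let $D\subset\M$ be a Borel set and $\theta\in\mathbb R$. Apply Proposition~\ref{P2} to the real and imaginary parts of $I_D(v_y)\exp(-\mathrm i\theta\,\G_n\varphi_{v_y})$, for which $c_n=O(n^{-1/2})$. The ordinary central limit theorem for each $y$ and dominated convergence give
$$\E\bigl[I_D(V^*)e^{-\mathrm i\theta\G_n\varphi_{V^*}}\bigr]\to\int_De^{-\theta^2\sigma^2(v)/2}\,\nu(dv).$$
As $\M$ is separable, this implies $(V^*,-\G_n\varphi_{V^*})\xrightarrow{d}(V,\sigma(V)Z)$. Part (ii) follows because $F_J'(t)=f$.

For (iii), consider the conditional mean of $\psi_u(X)$ given $t-\delta\le J(X)\le t$, and given $t<J(X)\le t+\delta$. By \eqref{e:tri} and \eqref{e:cont}, both equal $\int\psi_u\,d\nu+o(1)$, uniformly in $u\in B$. So for $v\in B$ the two conditional means of $\varphi_v(X)$ differ by $1+o(1)$, which forces $\sigma(v)>0$.

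The variance formula holds because $\psi_v-\bar\psi$ integrates to zero against $\nu(dv)$, which removes the cross term. Lastly,
$$\E\{\sigma(V)Z\}^4=3\E\sigma^4(V)\ge3\{\E\sigma^2(V)\}^2.$$
Normality requires equality, and equality holds only when $\sigma(V)$ is almost surely constant. The converse is immediate.\hfill$\square$

\subsection{Proof of Proposition~\ref{P3}}\label{app:stud}

On $\mathcal E$, the index set in $\hat\varphi_j$ differs from $\{i:|T_i-t|\le b\}$ only at indices with $||T_i-t|-b|\le\delta$. There are $\Op(n\delta)=\op(nb)$ of these. The first term of $\hat\varphi_j$ differs from $I(T_j\le t)$ only when $|T_j-t|\le\delta$. Also $\hat\psi$ is within $\delta$ of $\psi$ at all pairs of distinct observations, and $(2nb)^{-1}\#\{i:|T_i-t|\le b\}\to f$ in probability.

For fixed $x$, the average $(2nb)^{-1}\sum_iI(|T_i-t|\le b)\psi_{X_i}(x)$ has variance $O\{1/(nb)\}$. As a function of $x$, its mean tends to $f\bar\psi$ in $L^2(\mu)$, by \eqref{e:mod} and Assumption~\ref{A2}. Conditioning on $X_j$ and combining these facts gives
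$$n^{-1}\sum_j\{\hat\varphi_j-\varphi_{Q_n}(X_j)\}^2=\op(1).$$
By Hoeffding's inequality and a union bound, the sample variance of $\{\varphi_{X_i}(X_j)\}_{j\le n}$ is $\sigma^2(X_i)+\op(1)$, uniformly in $i$. Hence $\hat\sigma=\sigma(Q_n)+\op(1)$. Since $\sigma$ is continuous and $\sigma(V)>0$, Theorem~\ref{T}(ii) completes the proof.\hfill$\square$

\section{Proofs for Section~\ref{sec:ex}}\label{app:ex}

In an inner product space, $|d(u,X)-d(x,X)|\le\epsilon$ implies
\begin{equation}\label{e:slab}
\bigl|2\langle X,x-u\rangle+|u|^2-|x|^2\bigr|\le\epsilon(2|X|+|x|+|u|).
\end{equation}
When checking Assumption~\ref{A1}, we take $u$ in a bounded set and $\epsilon\le1/4$.

\subsection{Proof of Proposition~\ref{P4}}

In $\mathbb R^p$, the part of any sphere inside the centered ball of radius $2^j$ has area at most $C2^{j(p-1)}$. The part of a slab of width $a$ inside that ball has volume at most $Ca2^{j(p-1)}$. Summing over dyadic shells shows that the density $q_x$ of $|X-x|$ is bounded uniformly in $x$. It also shows that \eqref{e:slab} has probability at most $C\epsilon(1+|x|+|u|)/|x-u|$. Thus
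$$\pi_\epsilon(u,x)\le C\epsilon(1+|x-u|^{-1}).$$
The same bound holds on $\mathcal S^p$, where $\langle X,e\rangle$ has a continuous density on $[-1,1]$ that is bounded uniformly over unit vectors $e$. Since $\pi_\epsilon\le1$ and balls of radius $a$ have mass at most $Ca^2$, we get $\int\pi_\epsilon^2\,d\mu\le C\epsilon^2\log(1/\epsilon)$. This is Assumption~\ref{A1} for every $\beta<1$.

In $\mathbb R^p$, dominated convergence gives the continuous gradient
$$\nabla J(u)=\E\{q_X(|u-X|)\,(u-X)/|u-X|\}.$$
On the sphere, differentiate $J(u)=\E\mu\{z:\langle X,z\rangle\ge\langle X,u\rangle\}$ in the same way. In $\mathbb R^p$ we have $J<1$, hence $t<1$, and $J(u)\to1$ as $|u|\to\infty$. So in both cases a thin shell around $\{J=t\}$ is compact, and $\{J=t\}$ is nonempty.

Cover the shell by finitely many $C^1$ charts whose first coordinate is $J$, with Lipschitz inverses on boxes $\I_0\times\Y_j$. Take a continuous partition of unity subordinate to them. Let $\Y$ be the disjoint union of the $\Y_j$ with Lebesgue measure, and let $\Phi$ be the inverse charts. Let $w$ be the product of $g$, the partition function and the Jacobian. Then Assumption~\ref{A2} holds with $\alpha=1$. The coarea formula identifies $\nu$.\hfill$\square$

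\subsection{Proof of Proposition~\ref{P5}}

After a translation, $X$ has independent $\mathcal N(0,\omega_j)$ coordinates in an orthonormal basis $(e_j)$, where $\omega_j>0$ and $\sum_j\omega_j<\infty$.

\emph{Assumption~\ref{A1}.} The first two coordinates show that $|X-x|^2$ has a density bounded uniformly in $x$. Put $L=\log(1/\epsilon)$, so that $\Prob(|X|>L)\le C\epsilon$. Let $\Pi$ be the projection on the first five coordinates. The normal variable $\langle X,x-u\rangle$ has standard deviation at least a constant times $|\Pi(x-u)|$. With \eqref{e:slab}, these facts give
$$\pi_\epsilon(u,x)\le C\epsilon L(1+|x|)\{1+|\Pi(x-u)|^{-1}\}.$$
Since $\sup_u\E|\Pi(X-u)|^{-4}<\infty$, the Cauchy--Schwarz inequality gives $\int\pi_\epsilon^2\,d\mu\le C\epsilon^2L^2$.

\emph{Monotonicity of $J$ in high coordinates.} We have $J(u)=\Prob(W_u\le0)$, where
$$W_u=|X'|^2-|u|^2-2\langle X,X'-u\rangle.$$
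Given $X'$, this is a nondegenerate normal variable, so $J<1$ and $t<1$. Also $J(u)\to1$ as $|u|\to\infty$. Fix $t'\in(t,1)$ and $M$ such that $J(u)>t'$ for $|u|\ge M$. Take $\I_0$ below $t'$.

A Gaussian integral in each coordinate gives the characteristic function of $W_u$:
\begin{gather*}
\phi_u(\theta)=\prod_jD_j^{-1/2}e^{-c_ju_j^2},\qquad D_j=1-2\mathrm i\theta\omega_j+4\theta^2\omega_j^2,\\
c_j=\mathrm i\theta+2\theta^2\omega_j(1-2\mathrm i\theta\omega_j)/D_j.
\end{gather*}
Here $\mathrm{Re}\,c_j\ge0$ and $|c_j-\mathrm i\theta|\le2\theta^2\omega_j$. Hence $|\phi_u(\theta)|\le\prod_j(1+4\theta^2\omega_j^2)^{-1/2}$, which decays faster than any power of $|\theta|$. Differentiating the inversion formula $J(u)=\frac12-\frac1\pi\int_0^\infty\theta^{-1}\mathrm{Im}\,\phi_u(\theta)\,d\theta$ gives
$$\frac{\partial J}{\partial(u_j^2)}=\frac1\pi\int_0^\infty\frac{\mathrm{Im}(c_j\phi_u)}\theta\,d\theta=q(u)+O(\omega_j),$$
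uniformly in $u$. This derivative is continuous in $u$, and $q(u)\le C$ is the density of $W_u$ at zero.

For large $M'$, the event $\{|\langle X',e_1\rangle|\ge M+1,\ |X'|\le M'\}$ has positive probability. On it, and for $|u|\le M$, the conditional mean of $W_u$ is bounded and its conditional variance is bounded above and below. So $\inf_{|u|\le M}q(u)>0$. We can therefore fix $j$ such that the derivatives of $J$ in $u_j^2,\dots,u_{j+3}^2$ lie between two positive constants on $\{|u|\le M\}$.

\emph{Assumption~\ref{A2}.} Write $X=X^\perp+\sqrt R\,\Theta$, where $X^\perp$ is orthogonal to $e_j$ and $e_{j+1}$, and
$$\Theta=\sqrt{\omega_j}\cos\vartheta\,e_j+\sqrt{\omega_{j+1}}\sin\vartheta\,e_{j+1}.$$
Here $X^\perp$, the uniform angle $\vartheta$ and $R\sim\chi^2_2$ are independent. Let $\lambda$ be the law of $y=(X^\perp,\vartheta)$ restricted to $\{|X^\perp|<M\}$.

Put $g_y(a)=J(X^\perp+\sqrt a\,\Theta)$ and $s_y=g_y(0)$. The derivative $g_y'$ lies between two positive constants until the path leaves the ball of radius $M$. From then on $g_y>t'$. For $s\in\I_0$, let $R_y(s)$ solve $g_y(R_y(s))=s$ if $s\ge s_y$, and let $R_y(s)=0$ otherwise. Define
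$$\Phi(s,y)=X^\perp+\sqrt{R_y(s)}\,\Theta,\qquad w(s,y)=I(s>s_y)\frac{e^{-R_y(s)/2}}{2g_y'(R_y(s))}.$$
Then $w$ and the range of $\Phi$ are bounded, and (i) holds by a change of variable.

The same decomposition of $X^\perp$ along $e_{j+2},e_{j+3}$ shows that $s_y=J(X^\perp)$ has a bounded density under $\lambda$. Hence $s_y\ne t$ almost everywhere, and $w(\cdot,y)$ is then continuous at $t$. Moreover, $\lambda(s_y<t)\ge\Prob\{J(X)<t\}=\tau$, so $f>0$. This proves (ii).

For $s<s'$ and $a=s'-s$, the squared diameter of $\Phi([s,s'],y)$ is at most
$$CI(s_y<s')\min\{a,\ a^2/(s'-s_y)\}.$$
Its integral is at most $Ca^2\log(2+1/a)$, which proves (iii) for every $\alpha<1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{P6}}

We use the Funk--Hecke formula
$$\int P_l(x_3)K(\langle x,u\rangle)\mu_0(dx)=\tfrac12P_l(u_3)\int_{-1}^1P_lK.$$
Write $g=\sum_lc_lP_l(x_3)$ and $K_l(a)=\frac12\int_a^1P_l$. The formula gives
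$$J(u)=\sum_{l=0,1,3}c_l\int g(x)P_l(x_3)K_l(\langle x,u\rangle)\,\mu_0(dx),$$
where $K_0(a)=(1-a)/2$, $K_1(a)=(1-a^2)/4$ and $K_3=(P_2-P_4)/14$.

The term $l=0$ equals $1/2+\epsilon^2u_3/3080$. By parity, the term $l=1$ is $O(\epsilon^3)$. Since $P_3^2=\frac17+\frac4{21}P_2+\frac{18}{77}P_4+\frac{100}{231}P_6$, the term $l=3$ equals
$$\frac{\epsilon^2}{14}\Bigl\{\frac4{105}P_2(u_3)-\frac2{77}P_4(u_3)\Bigr\}+O(\epsilon^3).$$
Therefore $J(u)=\frac12+\epsilon^2\{c+j_\epsilon(u_3)\}/3080$, where $c$ is a constant and the $j_\epsilon$ are polynomials of degree at most four converging to
$$j(z)=z+34z^2-25z^4.$$

We have $j\le11.56$ on $[-1,0]$, $j(0.8)=12.32$ and $j(1)=10$, and $j'$ has exactly one positive zero. So $j=12$ has exactly two solutions $0<z_1<z_2<1$ in $[-1,1]$, both simple. For small $\epsilon$ the same holds for $j_\epsilon$, with solutions tending to $z_1,z_2$.

Put $t=\frac12+\epsilon^2(c+12)/3080$ and $\tau=F_J(t)\in(0,1)$. Then Proposition~\ref{P4} applies, and $f$ is of order $\epsilon^{-2}$. The law $\nu$ is a mixture, with positive weights, of the uniform distributions on two parallels. Its mean in $\mathbb R^3$ is $\bar v=(0,0,\bar z)$, where $\bar z\ge z_1-o(1)$.

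Under $\mu_0$, $\psi_u(x)=1-\langle x,u\rangle/2$ for $x\ne u$. Under $\mu$ the same holds up to a uniform error $O(\epsilon)$. Hence
$$\frac{\sigma^2(v)}{f^2}=\frac{|v-\bar v|^2}{12}+O(\epsilon)=\frac{1-2v_3\bar z+\bar z^2}{12}+O(\epsilon).$$
By rotational symmetry, $\sigma$ is constant on each parallel. The two values of $\sigma^2/f^2$ differ by $(z_2-z_1)\bar z/6+o(1)$, which is bounded away from zero.\hfill$\square$

\end{document}
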